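\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[SGD with ML noise: A short proof of global convergence]{Stochastic gradient descent with machine learning noise\\{\small A short proof of global convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Stochastic gradient descent (SGD) with a constant learning rate can minimize a non-convex function globally if its noise scales with the objective value. Wojtowytsch proved almost sure exponential convergence for a class of such problems in which \L{}ojasiewicz inequalities are imposed only at small and at large objective values. We give a short proof of this theorem. The sum of the objective and a large multiple of its truncation contracts in expectation in a single step from every point, local minima included. The theorem then follows from one non-negative supermartingale.

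The argument uses no recurrence, no confinement estimate and no stopping times. Under the original assumptions, it also gives exponential decay in expectation and reaches the endpoint of the range of almost sure rates. An example shows that this rate cannot be improved in general, and that a misprint in the original formula for it has to be corrected.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

When a model fits all of its training data, every sampled gradient vanishes at a global minimizer of the loss $f\geq 0$. At other local minimizers, the sampled gradients generally continue to fluctuate. Wojtowytsch \cite{W} models this by \emph{noise of machine learning type} (ML noise), whose variance is at most a multiple of $f$. The main result \cite[Theorem 3.6]{W} gives conditions under which SGD with such noise and a fixed learning rate drives $f$ to zero exponentially fast with probability one, even if $f$ has many local minima.

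In this note, we derive that theorem from a one-step estimate for the function
\[
V = f + A\min\{f,\eps\},
\]
where $A$ is a large constant. The assumptions divide the landscape into three regimes by two thresholds $\eps$ and $S$, and $V$ contracts in expectation in each of them.
\begin{itemize}
\item Below $\eps$, a \L{}ojasiewicz inequality makes $f$ contract. So does $V$, because the bound $V\leq (1+A)f$ holds everywhere and is an equality here.
\item Between $\eps$ and $S$, the expected value of $f$ may grow, but only by a bounded amount. The truncated term cannot grow, and the noise halves it with a probability bounded from below. For large $A$, this outweighs the growth of $f$.
\item Above $S$, the truncated term still cannot grow, and a second \L{}ojasiewicz inequality makes $f$ contract again.
\end{itemize}

Section \ref{section model} contains the assumptions and two elementary estimates for a single step. The main result, Theorem \ref{theorem global}, is stated and proved in Section \ref{section global}. In Section \ref{section example}, we compute the rate in an example. The proof that the iterates themselves converge is in the appendix.

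\subsection{Context}

Linear convergence of gradient descent under the inequality $\lambda f\leq|\nabla f|^2$ goes back to Polyak \cite{P}, see also \cite{KNS}. For SGD with noise that vanishes at the minimum, there are three kinds of results.
\begin{itemize}
\item If the inequality holds everywhere, $f$ itself contracts in expectation \cite{BBM}, \cite[Theorem 3.1]{W}.
\item If it holds near the minimum, one obtains local results. The high probability confinement estimate in \cite[Theorem 3.3]{W} adapts a method of \cite{MHKC}, which controls accumulated martingale and quadratic errors. In a related setting, An and Lu \cite{AL} give a shorter argument by summing exit probabilities. Optimal local rates are studied in \cite{KK}.
\item If the noise also explores the landscape, one obtains global results such as \cite[Theorem 3.6]{W}. For state-dependent noise under other hypotheses, see \cite{ERY,BCS}.
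\end{itemize}

The only proof of \cite[Theorem 3.6]{W} known to us is the original one \cite[Appendices C and D]{W}. Besides estimates for a single step, it has five stages: confinement near the minimum, a uniform bound on the expected objective, recurrence of $\{f\leq S\}$, entrance into a small sublevel set by the conditional Borel--Cantelli lemma, and a restart at the entrance time. The method of \cite{AL} can shorten the first stage but leaves the other four. The recent analysis of a randomized Newton method by Huynh and Engquist \cite{HE} also proceeds by entrance, confinement and repeated attempts.

We keep only the single-step estimates, which are versions of those in \cite{W} and are proved in full below. The contraction of $V$ replaces all five stages. The idea of tuning a weight so that a drift condition and a small probability of success combine into a one-step contraction comes from Hairer and Mattingly's proof of Harris' theorem \cite{HM}. Concave functions of a distance are used to the same end by Eberle and Majka \cite{EM}. Dividing a process by the product of its one-step factors is a classical device, see \cite{RS}. Our contribution is the choice of $V$ for this problem and the resulting proof. None of the theorems in these works is used.

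\subsection{Notation and conventions}

The open ball of radius $r$ around $y$ is $B_r(y)$. All maps are assumed to be jointly measurable in their arguments. We write $\E_\xi$ and $\P_\xi$ when only the sample $\xi$ is random. References to \cite{W} are to the arXiv version.

The main proof quotes one result, Doob's convergence theorem \cite[Chapter 11]{Wi}: \emph{a non-negative supermartingale converges almost surely to a finite limit.} Even this can be avoided, see Remark \ref{remark no doob}.

\section{Energy landscape and gradient noise}\label{section model}

\subsection{The model}\label{subsection model}

We work under the hypotheses of \cite[Theorem 3.6]{W}. Let $C_L,\lambda,\Lambda,\eps,S,R,\sigma$ be positive constants. The objective $f:\R^m\to[0,\infty)$ is a $C^1$-function with non-empty zero set $N$ such that
\begin{enumerate}[label=(F\arabic*), ref=(F\arabic*)]
\item\label{F1} $\big(\nabla f(\theta)-\nabla f(\theta')\big)\cdot(\theta-\theta')\leq C_L|\theta-\theta'|^2$ for all $\theta,\theta'$,
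\item\label{F2} $\lambda f(\theta)\leq|\nabla f(\theta)|^2$ if $f(\theta)<\eps$,
\item\label{F3} $\Lambda f(\theta)\leq|\nabla f(\theta)|^2$ if $f(\theta)\geq S$, and
\item\label{F4} if $f(\theta)\leq S$, then $|\theta-z|<R$ for some $z\in N$.
\end{enumerate}
We exclude the case $f\equiv0$, in which there is nothing to prove. The gradient estimators have the form
\[
g(\theta,\xi)=\nabla f(\theta)+\sqrt{\sigma f(\theta)}\,Y_{\theta,\xi},
\]
where
\begin{enumerate}[label=(G\arabic*), ref=(G\arabic*)]
\item\label{G1} $\E_\xi [Y_{\theta,\xi}]=0$ and $\E_\xi\big[|g(\theta,\xi)-\nabla f(\theta)|^2\big]\leq\sigma f(\theta)$ for all $\theta$, and
\item\label{G2} there is a continuous function $\psi:(0,\infty)^2\to(0,\infty)$ such that $\P_\xi\big(Y_{\theta,\xi}\in B_r(y)\big)\geq\psi(|y|,r)$ for all $\theta$, all $y\neq0$ and all $r>0$.
\end{enumerate}
The iteration is $\theta_{t+1}=\theta_t-\eta\,g(\theta_t,\xi_t)$. Here $\E[f(\theta_0)]<\infty$, the $\xi_t$ are iid copies of $\xi$ independent of $\theta_0$, and
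\begin{equation}\label{eq learning rate}
0<\eta<\min\left\{\frac{2\lambda}{C_L(\lambda+\sigma)},\ \frac{2\Lambda}{C_L(\Lambda+\sigma)}\right\}.
\end{equation}
For a deterministic point $\theta$, we denote the result of one step by $\theta^+=\theta-\eta\,g(\theta,\xi)$.

\subsection{A single step of SGD}

By \ref{F1}, we have $\big(\nabla f(\theta+sv)-\nabla f(\theta)\big)\cdot v\leq C_Ls|v|^2$ for $s>0$. Integration over $s\in(0,1)$ gives the usual descent inequality
\begin{equation}\label{eq descent}
0\leq f(\theta+v)\leq f(\theta)+\nabla f(\theta)\cdot v+\frac{C_L}2|v|^2 .
\end{equation}
Choosing first $v=-\nabla f(\theta)/C_L$ and then $\theta=z\in N$, we obtain
\begin{equation}\label{eq quadratic}
|\nabla f|^2\leq 2C_Lf,\qquad f(z+v)\leq\frac{C_L}2|v|^2\quad\text{for }z\in N.
\end{equation}

The first estimate is the standard one, compare the proof of \cite[Theorem 3.1]{W}.

\begin{lemma}\label{lemma drift}
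If $\mu\geq0$ and $\mu f(\theta)\leq|\nabla f(\theta)|^2$ at a point $\theta$, then
\[
\E_\xi\big[f(\theta^+)\big]\leq\kappa(\mu)\,f(\theta),\qquad\text{where}\quad\kappa(\mu)=1-\mu\eta+\frac{C_L(\mu+\sigma)}2\,\eta^2.
\]
\end{lemma}

\begin{proof}
Take $v=-\eta\,g(\theta,\xi)$ in \eqref{eq descent}. By \ref{G1},
\[
\E_\xi\big[f(\theta^+)\big]\leq f(\theta)-\eta|\nabla f(\theta)|^2+\frac{C_L\eta^2}2\big(|\nabla f(\theta)|^2+\sigma f(\theta)\big).
\]
Since $\eta<2/C_L$, the total coefficient of $|\nabla f(\theta)|^2$ is negative, so we may replace this quantity by $\mu f(\theta)$.
\end{proof}

We will use the lemma with $\mu=0,\lambda,\Lambda$, and set
\[
K=\kappa(0),\qquad\rho_\eta=\kappa(\lambda),\qquad b=\max\{\kappa(\lambda),\kappa(\Lambda)\}.
\]
Condition \eqref{eq learning rate} says that $b<1$. Since $f$ takes a value in $(0,\eps)$, \ref{F2} and \eqref{eq quadratic} force $\lambda\leq2C_L$. Hence $\rho_\eta\geq\kappa(2C_L)>(1-C_L\eta)^2\geq0$.

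The second estimate says that the noise can carry us close to $N$, compare \cite[Lemma D.3]{W}.

\begin{lemma}\label{lemma jump}
There is $\gamma>0$ such that $\P_\xi\big(f(\theta^+)\leq\eps/2\big)\geq\gamma$ whenever $\eps\leq f(\theta)\leq S$.
\end{lemma}

\begin{proof}
With $z$ from \ref{F4}, write $\theta^+-z=\eta\sqrt{\sigma f(\theta)}\,(y-Y_{\theta,\xi})$, where
\[
y=\frac{\theta-z-\eta\nabla f(\theta)}{\eta\sqrt{\sigma f(\theta)}}.
\]
The two bounds in \eqref{eq quadratic} give
\[
|y|\leq D:=\frac{R+\eta\sqrt{2C_LS}}{\eta\sqrt{\sigma\eps}},\qquad f(\theta^+)\leq\frac{C_L\eta^2\sigma S}2\,|y-Y_{\theta,\xi}|^2.
\]
Define $r>0$ by $4r^2C_L\eta^2\sigma S=\eps$. Then $f(\theta^+)\leq\eps/2$ if $Y_{\theta,\xi}\in B_{2r}(y)$. This ball contains a ball of radius $r$ whose center has norm $|y|+r$. By \ref{G2}, we can take $\gamma=\min_{r\leq s\leq D+r}\psi(s,r)>0$.
\end{proof}

\section{Global convergence of SGD with ML noise}\label{section global}

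\begin{theorem}\label{theorem global}
Under the assumptions of Section \ref{subsection model}, the following hold.
\begin{enumerate}
\item Almost surely, $f(\theta_t)/\rho_\eta^t$ converges to a finite limit, where
\[
\rho_\eta=1-\lambda\eta+\frac{C_L(\lambda+\sigma)}2\,\eta^2\in(0,1).
\]
In particular, almost surely $f(\theta_t)/\rho^t\to0$ for every $\rho\in(\rho_\eta,1)$.
\item There are $A>0$ and $q\in(0,1)$, independent of $\theta_0$, such that
\[
\E\big[f(\theta_t)\big]\leq(1+A)\,q^t\,\E\big[f(\theta_0)\big]\qquad\forall\ t\geq0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Set
\[
A=\frac{2KS}{\gamma\eps},\qquad q=\frac{b+A}{1+A},\qquad V=f+A\min\{f,\eps\},\qquad
c(\theta)=\begin{cases}\rho_\eta&\text{if }f(\theta)<\eps,\\ q&\text{if }f(\theta)\geq\eps,\end{cases}
\]
and note that $0<\rho_\eta\leq b<q<1$.

{\bf Contraction in one step.} We claim that
\begin{equation}\label{eq contraction}
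\E_\xi\big[V(\theta^+)\big]\leq c(\theta)\,V(\theta)\qquad\forall\ \theta\in\R^m.
\end{equation}
\begin{itemize}
\item If $f(\theta)<\eps$, then Lemma \ref{lemma drift} with $\mu=\lambda$ gives
\[
\E_\xi\big[V(\theta^+)\big]\leq(1+A)\,\E_\xi\big[f(\theta^+)\big]\leq\rho_\eta(1+A)f(\theta)=\rho_\eta V(\theta).
\]
\item If $\eps\leq f(\theta)\leq S$, then Lemma \ref{lemma drift} with $\mu=0$ and Lemma \ref{lemma jump} give
\[
\E_\xi\big[V(\theta^+)\big]\leq KS+A\left(\eps-\frac{\gamma\eps}2\right)=A\eps.
\]
\item If $f(\theta)>S$, then Lemma \ref{lemma drift} with $\mu=\Lambda$ gives
\[
\E_\xi\big[V(\theta^+)\big]\leq b\,f(\theta)+A\eps.
\]
\end{itemize}
Whenever $f(\theta)\geq\eps$, one of the last two cases applies, so
\[
\frac{\E_\xi[V(\theta^+)]}{V(\theta)}\leq\frac{b\,f(\theta)+A\eps}{f(\theta)+A\eps}\leq\frac{b\eps+A\eps}{\eps+A\eps}=q.
\]
The second inequality holds because the quotient decreases in $f(\theta)$ for $b<1$. This proves \eqref{eq contraction}.

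{\bf Convergence.} Let $\F_t$ be generated by $\theta_0,\xi_0,\dots,\xi_{t-1}$, and set
\[
M_t=\frac{V(\theta_t)}{c(\theta_0)\cdots c(\theta_{t-1})},\qquad M_0=V(\theta_0)\leq(1+A)f(\theta_0).
\]
The denominator of $M_{t+1}$ is $\F_t$-measurable and $\xi_t$ is independent of $\F_t$. Thus \eqref{eq contraction} shows that $M_t$ is a non-negative supermartingale. Since $c\leq q$, we have
\begin{equation}\label{eq pathwise}
f(\theta_t)\leq V(\theta_t)\leq q^tM_t,
\end{equation}
and taking expectations proves the second statement.

Almost surely, $M_t$ has a finite limit. Fix such a trajectory. By \eqref{eq pathwise}, $f(\theta_t)\to0$, so the number $n$ of times $s$ with $f(\theta_s)\geq\eps$ is finite. For all large $t$, the definition of $M_t$ therefore reads
\[
(1+A)\,f(\theta_t)=q^n\rho_\eta^{\,t-n}M_t .
\]
Dividing by $\rho_\eta^t$ proves the first statement.
\end{proof}

\begin{remark}\label{remark misprint}
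The first statement contains \cite[Theorem 3.6]{W}, once a misprint is corrected. That theorem asserts that $\limsup_{t\to\infty}f(\theta_t)/\rho^t<\infty$ almost surely for all $\rho<1$ above a threshold, which is printed as
\[
\widetilde\rho_\eta=1-\lambda\eta+\frac{C_L(\lambda+\sigma)}{2\lambda}\,\eta^2.
\]
The constant derived in the proofs of \cite[Theorems 3.1 and 3.3]{W} has denominator $2$ in place of $2\lambda$, and is our $\rho_\eta$. If $\lambda\leq1$, then $\rho_\eta\leq\widetilde\rho_\eta$, and Theorem \ref{theorem global} also gives the statement as printed. For every $\lambda>1$, Section \ref{section example} gives a counterexample to the printed version.
\end{remark}

\begin{remark}\label{remark no doob}
Doob's theorem is needed only for the endpoint $\rho=\rho_\eta$, which is not claimed in \cite{W}. The bound $\E[M_t]\leq\E[M_0]$ shows that $\sum_{t\geq1}M_t/t^2$ has finite expectation, so $M_t=o(t^2)$ almost surely. The last paragraph of the proof then yields $f(\theta_t)=o(t^2\rho_\eta^t)$, which covers every $\rho>\rho_\eta$.
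\end{remark}

The decay in expectation also recovers the convergence of the iterates \cite[Corollary 3.7]{W} and adds a rate in $L^2$. The proof is in Appendix \ref{appendix iterates}.

\begin{corollary}\label{corollary iterates}
Under the same assumptions, $\theta_t$ converges almost surely to a random point $\theta_\infty\in N$, and
\[
\|\theta_t-\theta_\infty\|_{L^2(\P)}\leq\frac{\eta\sqrt{(2C_L+\sigma)(1+A)\,\E[f(\theta_0)]}}{1-\sqrt q}\;q^{t/2}.
\]
\end{corollary}

\section{An explicit illustration}\label{section example}

We show that $\rho_\eta$ cannot in general be replaced by a smaller number. Identify $\R^2$ with $\mathbb C$ and fix $\lambda>0$ and $p\in(0,1)$. Let $G$ be a complex Gaussian with density $\pi^{-1}e^{-|w|^2}$. Let $\xi$ be a sample of $G$ with probability $p$, and equal to $i$ or $-i$ with probability $(1-p)/2$ each. Then $\E[\xi]=0$ and $\E[|\xi|^2]=1$. Consider
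\[
f(\theta)=\frac\lambda4|\theta|^2,\qquad g(\theta,\xi)=\frac\lambda2(1+\xi)\,\theta,\qquad\eta=\frac1\lambda,\qquad\theta_0=1.
\]
Here $Y_{\theta,\xi}=\xi\theta/|\theta|$ for $\theta\neq0$, and we set $Y_{0,\xi}=\xi$. All assumptions of Section \ref{subsection model} hold with
\[
C_L=\frac\lambda2,\qquad\Lambda=\sigma=\lambda,\qquad\eps=S=1,\qquad R=\frac3{\sqrt\lambda},\qquad\psi(s,r)=p\,r^2e^{-(s+r)^2}.
\]
The two constants in Remark \ref{remark misprint} are $\rho_\eta=1/2$ and $\widetilde\rho_\eta=1/(2\lambda)$.

The iteration is $\theta_{t+1}=\frac12(1-\xi_t)\,\theta_t$. Since $\log|1-G|$ is integrable, the strong law of large numbers gives
\[
\lim_{t\to\infty}\frac{\log f(\theta_t)}t=(1-p)\log\frac12+p\,\E\left[\log\frac{|1-G|^2}4\right]\qquad\text{almost surely}.
\]
The right hand side tends to $\log\rho_\eta$ as $p\to0$. Given any $\rho\in(0,\rho_\eta)$, we can thus choose $p$ such that $f(\theta_t)/\rho^t\to\infty$ almost surely. If $\lambda>1$, this applies to every $\rho$ in the non-empty interval $(\widetilde\rho_\eta,\rho_\eta)$.

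\section{Conclusion}

Under the hypotheses of \cite{W}, the expected objective may increase in a step of SGD, but a concave function of the objective with a single kink always contracts. Global convergence can then be proved almost as if a \L{}ojasiewicz inequality held on the whole space. Two limitations of the original theorem remain.
\begin{enumerate}
\item The rate $\rho_\eta$ is asymptotic. Our bound at finite times has the gap $1-q=(1-b)\gamma\eps/(\gamma\eps+2KS)$, and the jump probability $\gamma$ can be extremely small in high dimension.
\item Condition \ref{G2} rules out the low rank noise of overparametrized models \cite[Section 2.5]{W}. Conditions \ref{F4} and \ref{G2} enter our proof only through Lemma \ref{lemma jump}, so any other source of that estimate would suffice. We do not know of one for realistic neural networks.
\end{enumerate}

\begin{thebibliography}{MHKC20}

\bibitem[AL25]{AL}
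J.~An and J.~Lu.
Convergence of stochastic gradient descent under a local \L{}ojasiewicz condition for deep neural networks.
\emph{Journal of Machine Learning}, 4(2):89--107, 2025. arXiv:2304.09221.

\bibitem[BBM18]{BBM}
R.~Bassily, M.~Belkin, and S.~Ma.
On exponential convergence of SGD in non-convex over-parametrized learning.
arXiv:1811.02564, 2018.

\bibitem[BCS25]{BCS}
C.~Bao, L.~Chen, and W.~Shao.
A stochastic gradient descent method for globally minimizing nearly convex functions.
arXiv:2505.03222, 2025.

\bibitem[EM18]{EM}
A.~Eberle and M.~B. Majka.
Quantitative contraction rates for Markov chains on general state spaces.
arXiv:1808.07033, 2018.

\bibitem[ERY22]{ERY}
B.~Engquist, K.~Ren, and Y.~Yang.
An algebraically converging stochastic gradient descent algorithm for global optimization.
arXiv:2204.05923, 2022.

\bibitem[HE26]{HE}
E.~Huynh and B.~Engquist.
Convergence of a randomized Newton method in nonconvex optimization.
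arXiv:2609.10465, 2026.

\bibitem[HM08]{HM}
M.~Hairer and J.~C. Mattingly.
Yet another look at Harris' ergodic theorem for Markov chains.
arXiv:0810.2777, 2008.

\bibitem[KK26]{KK}
S.~Kassing and T.~Kruse.
Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: A geometric approach.
arXiv:2605.14663, 2026.

\bibitem[KNS16]{KNS}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition.
In \emph{ECML PKDD}, pages 795--811, 2016.

\bibitem[MHKC20]{MHKC}
P.~Mertikopoulos, N.~Hallak, A.~Kavis, and V.~Cevher.
On the almost sure convergence of stochastic gradient descent in non-convex problems.
arXiv:2006.11144, 2020.

\bibitem[Pol63]{P}
B.~T. Polyak.
Gradient methods for minimizing functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

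\bibitem[RS71]{RS}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem[Wil91]{Wi}
D.~Williams.
\emph{Probability with Martingales}.
Cambridge University Press, 1991.

\bibitem[Woj21]{W}
S.~Wojtowytsch.
Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis.
arXiv:2105.01650, 2021. Published in \emph{Journal of Nonlinear Science}, 33, 2023.

\end{thebibliography}

\appendix

\section{Proof of Corollary \ref{corollary iterates}: Convergence of the iterates}\label{appendix iterates}

We sum the increments, as is done in \cite[Corollary 3.2]{W} under a global \L{}ojasiewicz inequality.

\begin{proof}[Proof of Corollary \ref{corollary iterates}]
By \ref{G1}, \eqref{eq quadratic} and the second statement of Theorem \ref{theorem global},
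\[
\E\big[|\theta_{s+1}-\theta_s|^2\big]\leq\eta^2(2C_L+\sigma)\,\E\big[f(\theta_s)\big]\leq\eta^2(2C_L+\sigma)(1+A)\,\E\big[f(\theta_0)\big]\,q^s.
\]
Hence
\[
\E\left[\sum_{s\geq0}|\theta_{s+1}-\theta_s|\right]\leq\sum_{s\geq0}\|\theta_{s+1}-\theta_s\|_{L^2(\P)}<\infty.
\]
Almost every trajectory thus has finite length and converges to a point $\theta_\infty$, at which $f(\theta_\infty)=\lim_{t\to\infty}f(\theta_t)=0$. Summing the $L^2$-norms of the increments over $s\geq t$ gives the stated bound.
\end{proof}

\end{document}
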